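# Tail Barriers to the Affine Identifiability of Nonlinear CCA Under Additive Latent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear Canonical Correlation Analysis (CCA) recovers Gaussian latents up to an affine map when the weakest canonical correlation exceeds the square of the strongest. If this condition fails, a wider representation still retains every factor. We determine what becomes of both guarantees when the shared and private parts of an additive latent model have general laws. The canonical spectrum has a floor set by the tails of the prior, and a factor below the floor is lost at every width. We compute the floor in closed form under a mild regularity condition, and prove that the same formula is a lower bound without it. Consequently, affine recovery forces exponential moments on every factor that is more correlated than the weakest one. At matched width, the Gaussian and Poisson laws are the only infinitely divisible priors with the squared-correlation threshold. For a nonparametric class that includes the Laplace, logistic and normal inverse Gaussian laws, we determine the tolerated spread of correlations up to universal constants. No orthogonal polynomial expansion is required.

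## 1 INTRODUCTION

Learning from paired views is one of the main routes to identifiable representations. Han, Matthes and Shen (2025) proved that nonlinear CCA inverts arbitrary injective generators up to an affine map, provided the latent pair is Gaussian and its canonical correlations satisfy *first-order canonical dominance*, $\rho_d>\rho_1^2$. They extended the argument to four Lancaster families, whose canonical functions are polynomials. They also observed that, for Gaussian latents without dominance, all linear modes are retained once the representation is wide enough.

Most of their priors are instances of the additive model $\mathbf s=\mathbf c+\mathbf a$, $\mathbf s'=\mathbf c+\mathbf b$, which they use to generate data. This model makes sense for any laws, and usually has no polynomial canonical functions. This suggests the following question: *How unequal can the correlations of a general additive prior be before nonlinear CCA loses a factor, and when can extra width bring that factor back?*

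Both answers involve the exponential decay rate of the prior. A large shared value makes both views large, so functions that detect such values compete with the linear modes. There can be infinitely many of them. Our contributions are as follows:

1. We give an exact formula for the top of the essential canonical spectrum (Theorem 1). It decides which factors a wide representation retains (Proposition 1).
2. Assuming only finite variances, we show that affine recovery with unequal correlations forces exponential moments. For nonvanishing characteristic functions, it also forces independence between differently correlated factors (Theorem 2).
3. We characterize the infinitely divisible priors with threshold $\rho^2$, and prove affine identifiability with explicit thresholds for two nonparametric classes (Theorem 3).

## 2 RELATED WORK

**Identifiability of Nonlinear CCA.** The guarantees of Han et al. (2025, 2026) rest on the expansions of Lancaster (1958) and Eagleson (1964). Klindt, LeCun and Balestriero (2026) show that, among stationary transitions $z'=m(z)+\eta$, only the Gaussian prior gives linear identifiability. Pairs with a shared summand generally lie outside that class. Buja (1990) documented anomalous canonical functions for non-Gaussian laws.

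**Maximal Correlation of Sums.** Linear functions attain the maximal correlation of overlapping i.i.d. sums (Dembo, Kagan and Shepp, 2001; Yu, 2008). The closest work to ours is Johnson (2020), who studies the *next* eigenvalue. He relates it to the moments of the summands through polynomial test functions. Building on Johnson and Barron (2004), he also bounds the gap below the linear mode when the summands have both a finite Poincaré constant and finite Fisher information. We remove the Fisher information hypothesis, show that a gap forces exponential moments, and compute the top of the essential spectrum. Our quadratic test function is taken from his work.

**Related Techniques.** The operator studied here is that of a two-component Gibbs sampler. It was diagonalized for the classical families by Diaconis, Khare and Saloff-Coste (2008), and Papaspiliopoulos and Roberts (2008) related the ergodicity of such samplers to tails. We borrow three ideas: slowly growing weights for heavy tails (Foss and Korshunov, 2007), Lyapunov bounds on essential spectra (Wu, 2004), and Shapiro's (1973) integration of Cauchy's functional equation. The link between linear regression and powers of characteristic functions is classical (Kagan, Linnik and Rao, 1973).

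## 3 CANONICAL CORRELATION ANALYSIS UNDER ADDITIVE PRIORS

**Notations.** Vectors are bold, and $x_\pm=\max(\pm x,0)$. Norms and inner products of functions are those of $L^2$.

### 3.1 Data Generating Process

**Assumption 1 (Additive Latent Pair).** The vectors $\mathbf a,\mathbf b,\mathbf c\in\mathbb R^d$, $d\ge2$, are independent and centered, with finite positive definite covariances, and $\mathbf a,\mathbf b$ have the same law. The sources
$$\mathbf s=\mathbf c+\mathbf a,\qquad \mathbf s'=\mathbf c+\mathbf b$$
have infinite support. We observe $\mathbf g(\mathbf s)$ and $\mathbf g'(\mathbf s')$ for injective Borel maps $\mathbf g,\mathbf g'$ into Euclidean spaces.

After a linear change of coordinates, $\mathrm{Cov}(\mathbf s)=\mathbf I$ and $\mathrm{Cov}(\mathbf c)=\mathrm{diag}(\rho_1,\dots,\rho_d)$ with $1>\rho_1\ge\dots\ge\rho_d>0$.

We call a scalar triple $(a,b,c)$ of this kind, with $\mathrm{Var}(s)=1$, a **linear factor** if $\mathbb E[c\mid s]=\rho s$. Theorem 2 shows that affine recovery requires this property. There are two basic examples.

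- **Lévy factors.** Here $c\sim L_\rho$ and $a,b\sim L_{1-\rho}$, where $L$ is a centered Lévy process with $\mathrm{Var}(L_1)=1$ and Lévy measure $\nu$. The Gaussian, Poisson, gamma and negative binomial priors of Han et al. are of this form.
- **Sum factors.** Here $s$ and $s'$ are sums of $n$ i.i.d. variables, $m$ of which are shared, so that $\rho=m/n$.

### 3.2 Canonical Correlation Analysis

We allow all square-integrable encoders. By reparameterization invariance (Han et al., 2025, Proposition 1), population CCA of width $k$ is then the source-space problem
$$\sup_{\mathbf h,\mathbf h'}J(\mathbf h,\mathbf h'),\qquad J(\mathbf h,\mathbf h')=\big\|\mathrm{Cov}(\mathbf h(\mathbf s),\mathbf h'(\mathbf s'))\big\|_*,$$
over centered $\mathbb R^k$-valued maps with identity covariance. A *$\delta$-maximizer* is a pair within $\delta$ of the supremum. We write $R_j^2$ for the coefficient of determination of $s_j$ regressed linearly on $\mathbf h(\mathbf s)$.

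Let $Tf(\mathbf s)=\mathbb E[f(\mathbf s')\mid\mathbf s]$. Then $T=S^*S\succeq0$, where $Sf(\mathbf c)=\mathbb E[f(\mathbf s)\mid\mathbf c]$. For a linear factor we have $Ts=\rho s$, and we define its **threshold** and **floor** by
$$\tau=\sup\{\langle f,Tf\rangle:\|f\|=1,\ f\perp1,\ f\perp s\},$$
$$\omega=\sup\{\limsup_n\langle f_n,Tf_n\rangle:\|f_n\|\le1,\ f_n\to0\text{ weakly}\}.$$
Thus $\omega$ is the top of the essential spectrum, and $\omega\le\tau$. A Gaussian factor has $\tau=\rho^2$ and $\omega=0$. Standard spectral arguments show that these two numbers govern recovery.

**Proposition 1 (Threshold and Floor Govern Recovery).** *Suppose the coordinates are independent linear factors. Put $\tau_*=\max\{\rho_1\rho_2,\tau_1,\dots,\tau_d\}$ and $\omega_*=\max_i\omega_i$. The following hold for every $\delta$-maximizer.*

1. ***Matched Width.*** *Let $k=d$. If $\rho_d>\tau_*$, then $\sum_j(1-R_j^2)\le2\delta/(\rho_d-\tau_*)$, and the maximizers are exactly the pairs of orthogonal maps. If $\rho_d<\tau_*$, no affine pair is a maximizer.*
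2. ***Above the Floor.*** *If $\rho_j>\omega_*$, there is a constant $C$ with $1-R_j^2\le C\delta$ for all large $k$.*
3. ***Below the Floor.*** *If $\rho_j<\omega_*$, then $R_j^2\le2\delta/(\omega_*-\rho_j)$ for every $k$. If also $\tau_j\le\rho_j$, the same bound holds for $\mathbb E\|\mathbf h(\mathbf s)-\mathbb E[\mathbf h(\mathbf s)\mid(s_i)_{i\ne j}]\|^2$.*

The last statement applies to all Lévy and sum factors. It says that a near-optimal representation is close to a function of the other factors alone.

### 3.3 The Floor of the Canonical Spectrum

For a linear factor let $\psi(t)=\log\mathbb Ee^{ts}$, and define
$$\gamma_\pm=\sup\{t\ge0:\psi(\pm t)<\infty\},\qquad D_\pm=\psi(\pm\gamma_\pm)-2\psi(\pm\gamma_\pm/2)\in[0,\infty],$$
with $D_\pm=\infty$ when $\gamma_\pm=\infty$. Put $\gamma=\min(\gamma_+,\gamma_-)$ and $D=\min(D_+,D_-)$.

**Assumption 2 (Regular Tails).** The variables $a$ and $c$ have densities. For $\beta=0$ and every $0<\beta<\gamma_+$, the functions $e^{\beta x}p_a(x)$ and $e^{\beta x}p_c(x)$ are nonincreasing for large $x$. The mirror condition holds on the left.

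**Theorem 1 (Floor of the Canonical Spectrum).** *Every linear factor satisfies*
$$\omega\ \ge\ \rho\,e^{-(1-\rho)D},$$
*and equality holds under Assumption 2. In particular, $\omega\ge\rho$ whenever $\gamma=0$.*

*Proof sketch.* Tilting by $e^{\gamma_+s}$ makes the law heavy-tailed. A slowly growing weight then isolates events on which only one summand is large. Linear regression forces that summand to be the shared one with probability at least $\rho$, which gives the lower bound. A Schur test with weight $e^{\gamma_+x/2}$ gives the matching upper bound. See Appendix B.2. ∎

Under Assumption 2, the floor therefore vanishes exactly when the domain of the moment generating function is open.

### 3.4 Population Affine Identifiability

We begin with necessary conditions. They assume neither independent coordinates nor any regularity.

**Theorem 2 (What Affine Recovery Forces).** *Under Assumption 1, suppose that some affine pair maximizes $J$ at width $d$.*

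1. ***Linearity.*** *Every coordinate is a linear factor.*
2. ***Exponential Tails.*** *For every $i$, $\rho_d\ge\rho_ie^{-(1-\rho_i)D_i}$. In particular, if $\rho_i>\rho_d$, then $\mathbb Ee^{t|s_i|}<\infty$ for some $t>0$.*
3. ***Independence.*** *Suppose the characteristic function of $\mathbf s$ has no zeros, and group the triples $(a_i,b_i,c_i)$ by the value of $\rho_i$. Then the groups are independent.*

*Proof sketch.* An optimal subspace is $T$-invariant and lies above the essential spectrum, so Theorem 1 applies. Invariance is a differential equation for characteristic functions, and it separates by groups. See Appendix B.3. ∎

We turn to sufficient conditions. Define the **normalized gap** $\Gamma$ of a linear factor by
$$\tau=\rho-\rho(1-\rho)\,\Gamma.$$
The value $\Gamma=1$ gives the threshold $\rho^2$ of Han et al. The value $\Gamma=0$ means that no weaker factor is tolerated.

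**Theorem 3 (Dominance Beyond Lancaster Priors).**

1. ***Extremal Priors.*** *Every Lévy factor has $0\le\Gamma\le1$. Moreover, $\Gamma=1$ if and only if $s$ is Gaussian or an affine image of a Poisson variable.*
2. ***Order of the Gap.*** *Let a Lévy factor have $0<\gamma<\infty$ and a Lévy density such that $e^{\gamma|x|}\nu(x)$ is nonincreasing in $|x|$ on each half-line. A Gaussian part is allowed. Then*
$$\frac{\gamma^2}{\gamma^2+16}\ \le\ \Gamma\ \le\ \min\{1,9\gamma^2\}.$$
3. ***Sums.*** *Suppose the summands $X$ of a sum factor satisfy the Poincaré inequality $\mathrm{Var}\,\Phi(X)\le C\,\mathrm{Var}(X)\,\mathbb E\Phi'(X)^2$ for all smooth Lipschitz $\Phi$. Then*
$$\Gamma\ \ge\ \frac{n}{n-1+4C}.$$

*Proof sketch.* A function of $s$ with correlation close to $\rho$ is almost additive in the increments. Integrating its additivity defect in each variable shows that it is almost linear. The upper bound in Part 2 uses an exponential test function or, when that fails, Theorem 1. See Appendix B.4. ∎

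Part 2 covers every Lévy density that is log-convex on each half-line and has $0<\gamma<\infty$. Indeed, $\psi(t)<\infty$ if and only if $\int_{|x|>1}e^{tx}\,d\nu<\infty$ (Sato, 1999, Theorem 25.17), so the slope of $\log\nu(\pm x)$ increases to $-\gamma_\pm$. Part 3 covers all log-concave summands, for which $C\le12$ (Bobkov, 1999). With Proposition 1, each lower bound on $\Gamma$ is an explicit identifiability guarantee.

## 4 CANDIDATE DISTRIBUTIONS

The table lists Lévy factors by the law of $s$. Its first two rows are classical and follow from Eagleson's expansions. The others follow from Theorems 1 and 3 and inequality (6) below. The Student and lognormal laws are infinitely divisible by Grosswald (1976) and Thorin (1977).

| Prior | Tail rate | Normalized gap $\Gamma$ | Floor $\omega$ |
|---|---|---|---|
| Gaussian, Poisson | $\infty$ | $1$ | $0$ |
| Gamma, shape $r$ | $\sqrt r$ | $r/(r+1)$ | $0$ |
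| Laplace | $\sqrt2$ | in $[1/9,\,2/5]$ | $0$ |
| Symmetric normal inverse Gaussian (NIG) | $\gamma$ | in $\big[\frac{\gamma^2}{\gamma^2+16},\frac{2\gamma^2}{2\gamma^2+3}\big]$ | $\rho\,e^{-(\sqrt3-1)(1-\rho)\gamma^2}$ |
| Student (finite variance), lognormal | $0$ | $0$ | $\rho$ |

For the Laplace law, $\psi(t)=-\log(1-t^2/2)$. For the NIG law, $\psi(t)=\gamma^2(1-\sqrt{1-t^2/\gamma^2})$. In both cases $a$ and $c$ have symmetric Bessel-type densities whose logarithmic derivatives tend to $-\gamma$ at $+\infty$, so Assumption 2 holds.

**A Fixed Spectrum.** The Gaussian experiment of Han et al. uses ten correlations equally spaced in $[0.3,0.5]$, which satisfy dominance. Keep these correlations and change only the law of the strongest factor.

- With an NIG law and $\gamma>8$, we have $\tau_*<0.3$, and recovery is still affine.
- With a Laplace law, $\tau_*\ge0.4$. Recovery fails at width ten, but a wide representation retains every factor.
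- With an NIG law and $\gamma=1$, the floor is $0.3467\ldots$, and the three weakest factors are lost at every width. This prior has the same first four moments as the Laplace prior.
- With a Student law, all nine other factors are lost at every width.

**Near-Gaussian Priors.** Add to the strongest Gaussian factor a compound Poisson process with rate $\epsilon$ and finite-variance Student jumps. The latent pair moves by at most $2\epsilon$ in total variation, and the $\rho_i$ do not change. Yet every strictly weaker factor falls below the floor. The population guarantee is therefore not stable in total variation, even within the additive model.

## 5 CONCLUSION

First-order canonical dominance and recovery at large width both depend on the tails of the prior. Under the hypotheses above, the tolerated spread of correlations has order $\rho(1-\rho)\min(1,\gamma^2)$, and no width recovers a factor below $\rho e^{-(1-\rho)D}$. Our results concern the population objective with identically distributed private parts. The floor is exact under Assumption 2, whereas the matched-width threshold outside the classical families is determined only up to constants.

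# Supplementary Material

## A OVERVIEW OF THE SUPPLEMENTARY MATERIAL

Appendix B.1 reduces CCA to the spectrum of $T$, without assuming compactness, and proves Proposition 1. Appendices B.2–B.4 prove Theorems 1–3.

## B PROOFS OF MAIN THEORETICAL RESULTS

### B.1 Proof of Proposition 1

Restrict $T$ to centered functions. Its min–max values $\lambda_1\ge\lambda_2\ge\cdots$ decrease to the top of its essential spectrum. Put $\Lambda_k=\lambda_1+\dots+\lambda_k$.

**Lemma 1 (Optimality Deficit).** *We have $\sup J=\Lambda_k$. If $(\mathbf h,\mathbf h')$ is a $\delta$-maximizer and $P$ projects onto the span of the coordinates of $\mathbf h$, then*
$$\mathrm{tr}[(I-P)(T-\lambda_k)_+]+\mathrm{tr}[P(\lambda_k-T)_+]=\Lambda_k-\mathrm{tr}(PT)\le2\delta.\tag{1}$$

*Proof.* The operator $(T-\lambda_k)_+$ has rank below $k$ and trace $\Lambda_k-k\lambda_k$. This gives the identity in (1), and hence $\mathrm{tr}(PT)\le\Lambda_k$. After rotating the two maps,
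$$J=\sum_i\langle h_i,Th_i'\rangle\le\tfrac12\mathrm{tr}(PT)+\tfrac12\mathrm{tr}(P'T),$$
because $T\succeq0$. The value $\Lambda_k$ is approached by taking $\mathbf h=\mathbf h'$ to consist of the eigenfunctions above $\lambda_k$ and orthonormal approximate eigenfunctions at $\lambda_k$. Both claims follow. ∎

*Proof of Proposition 1.* By independence, $T=\bigotimes_iT_i$ on the full $L^2$ space. Split the space of each factor into constants, multiples of $s_i$, and their orthogonal complement. This shows that $Ts_j=\rho_js_j$ and that $T$ has norm $\tau_*$ on the complement of the affine functions.

The top of the essential spectrum of $T$ is $\omega_*$. Functions of a single coordinate give the lower bound. For the upper bound, split each $T_i$ spectrally at $\omega_*+\epsilon$. The product of the upper parts has finite rank, and every other product has norm at most $\omega_*+\epsilon$. Finally, note that $R_j^2=\|Ps_j\|^2$.

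**1. Matched width.** We have $\mathrm{tr}(PT)\le\sum_j\rho_jR_j^2+\tau_*(d-\sum_jR_j^2)$. If $\rho_d>\tau_*$, then $\Lambda_d=\sum_j\rho_j$, and (1) gives the bound. At $\delta=0$ both maps are linear and whitened, hence orthogonal, and orthogonal pairs attain $\Lambda_d$. If $\rho_d<\tau_*$, replace $s_d$ in both views by a unit function $f$ orthogonal to the affine functions with $\langle f,Tf\rangle>\rho_d$. This increases $J$.

**2. Above the floor.** For large $k$, $\lambda_k\le(\rho_j+\omega_*)/2$. The first trace in (1) is at least $(\rho_j-\lambda_k)(1-R_j^2)$.

**3. Below the floor.** Let $\Pi$ project onto a $T$-invariant subspace on which $T\le\rho_j$. Since $\lambda_k\ge\omega_*$, the second trace in (1) is at least $(\omega_*-\rho_j)\,\mathrm{tr}(P\Pi)$. Apply this to the span of $s_j$. If $\tau_j\le\rho_j$, apply it to $\{f:\mathbb E[f\mid(s_i)_{i\ne j}]=0\}$. ∎

### B.2 Proof of Theorem 1

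For $0<t<\gamma_+$, linear regression gives $\mathbb E[ce^{ts}]=\rho\,\mathbb E[se^{ts}]$. Divide by $\mathbb Ee^{ts}$ and integrate in $t$ to obtain
$$\log\mathbb Ee^{tc}=\rho\psi(t),\qquad\log\mathbb Ee^{ta}=(1-\rho)\psi(t).\tag{2}$$
These identities extend to a finite endpoint $t=\gamma_+$ by monotone and dominated convergence.

#### Lower bound

By reflection it suffices to treat the right tail. Write $\gamma$ for $\gamma_+$ in this part. We may assume $\gamma<\infty$ and $\psi(\gamma)<\infty$, and we allow $\gamma=0$.

**Step 1: a slowly growing weight.** Let $\tilde{\mathbb P}$ have density $e^{\gamma s-\psi(\gamma)}$. Under $\tilde{\mathbb P}$, the variables $a$ and $c$ remain independent, their conditional law given $s$ is unchanged, and $\tilde{\mathbb E}a_-<\infty$. For $\epsilon,R>0$ put
$$w(x)=\exp\big(\epsilon\min(x_+,R)\big),\qquad u=w-1.$$
Then $w$ is nondecreasing, $w(x+y)\le w(x)w(y)$, and $u(x)\le\epsilon x_+w(x)$.

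Fix $\eta>0$. Since $\tilde{\mathbb E}e^{\epsilon s_+}=\infty$, we can choose $R=R(\epsilon)$ so that $\tilde{\mathbb E}u(s)=\eta$. Let $p=\min\{\tilde{\mathbb P}(a\ge0),\tilde{\mathbb P}(c\ge0)\}>0$. By monotonicity and independence, $\tilde{\mathbb E}u(a)\le\eta/p$ and $\tilde{\mathbb E}u(c)\le\eta/p$.

**Step 2: the shared part carries a fraction $\rho$ of the weight.** Let $F(x)=u(x)/x$ for $x>0$, and $F(x)=0$ otherwise. We claim that
$$c_+F(s)\le u(c)+u(c)u(a)+\min(1,\epsilon c_+)\,w(a)+\epsilon a_-w(c).\tag{3}$$
We may assume $c>0$ and $s>0$. If $a\ge0$, use $u(s)\le u(c)+u(c)u(a)+u(a)$ together with $\frac{c}{c+a}u(a)\le\min(1,\epsilon c)w(a)$. If $a<0$, then
$$cF(s)=u(s)+a_-F(s)\le u(c)+\epsilon a_-w(c).$$
This proves (3).

Since $\rho s\le\mathbb E[c_+\mid s]$ and $F\ge0$, we have $\rho\eta\le\tilde{\mathbb E}[c_+F(s)]$. By independence, the last two terms of (3) have expectations tending to zero as $\epsilon\to0$. Therefore
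$$\liminf_{\epsilon\to0}\tilde{\mathbb E}u(c)\ \ge\ \frac{\rho\eta}{1+\eta/p}.$$

**Step 3: test functions.** Let $f_\epsilon(x)=e^{\gamma x/2}\sqrt{u(x)}$. Then $\|f_\epsilon\|^2=\eta e^{\psi(\gamma)}$ and $f_\epsilon\to0$ pointwise, so $f_\epsilon\to0$ weakly.

On $\{a\ge-M\}$ we have $u(c+a)\ge e^{-\epsilon M}u(c)-\epsilon M$. With $B_M=\mathbb E[e^{\gamma a/2}1_{a\ge-M}]$, identity (2) gives
$$\langle f_\epsilon,Tf_\epsilon\rangle=\mathbb E\,Sf_\epsilon(c)^2\ \ge\ B_M^2\,e^{\rho\psi(\gamma)}\big(e^{-\epsilon M}\tilde{\mathbb E}u(c)-\epsilon M\big).$$
Hence $\omega\ge\rho B_M^2e^{-(1-\rho)\psi(\gamma)}/(1+\eta/p)$. Let $\eta\to0$ and $M\to\infty$. Since $B_M\to e^{(1-\rho)\psi(\gamma/2)}$, we obtain $\omega\ge\rho e^{-(1-\rho)D_+}$.

#### Upper bound under Assumption 2

**Step 4: bounded sets do not contribute.** We show that $f\mapsto S(f1_I)$ is compact for every bounded interval $I$. Write $p_a=q+r$ with $q=\min(p_a,N)$, and split $S$ accordingly. By Cauchy–Schwarz, the part coming from $r$ has norm at most $\|r\|_1^{1/2}$, which tends to zero as $N\to\infty$. The part coming from $q$, restricted to $I$, has squared Hilbert–Schmidt norm
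$$\int_{I\cap\{p_s>0\}}\frac{\mathbb E\,q(x-c)^2}{p_s(x)}\,dx\le N|I|.$$

So in the definition of $\omega$ we may take the $f_n$ to vanish on $I$. For any positive function $V$,
$$2|f(s)f(s')|\le f(s)^2\frac{V(s')}{V(s)}+f(s')^2\frac{V(s)}{V(s')}.$$
Exchangeability gives $\langle f,Tf\rangle\le\mathbb E[f^2\,TV/V]$. Thus
$$\omega\le\limsup_{|x|\to\infty}\frac{TV(x)}{V(x)},\tag{4}$$
where $x$ ranges over points with $0<p_s(x)<\infty$. A side on which $s$ is bounded contributes nothing. We treat $x\to+\infty$, the other side being symmetric.

**Step 5: the shared part is not very negative.** Choose $M_0$ with $p_0=\mathbb P(0\le c\le M_0)>0$. Since $p_a$ is eventually nonincreasing, for large $x$ and all $z\le0$ we have $p_a(x-z)\le p_a(x)\le p_s(x)/p_0$. So on $(-\infty,0]$, the conditional density of $c$ given $s=x$ is at most $p_c/p_0$. In particular,
$$\mathbb E[c_-\mid s=x]=O(1),\qquad\mathbb E[c_+\mid s=x]=\rho x+O(1).\tag{5}$$
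Taking $V=1+|x|$ in (4) now gives $\omega\le\rho$. This settles the case $\min(\gamma_+,\gamma_-)=0$.

**Step 6: exponential weights.** Suppose $\gamma_\pm>0$. Let $t_\pm=\gamma_\pm/2$ if $\gamma_\pm$ is finite, and $t_\pm=1$ otherwise. Take $V(x)=e^{t_+x}+e^{-t_-x}$. By Step 5, $T$ applied to the second summand is bounded as $x\to+\infty$. Writing $t=t_+$, we get
$$\frac{TV(x)}{V(x)}\le e^{(1-\rho)\psi(t)}\,\mathbb E[e^{-ta}\mid s=x]+o(1).$$

Fix $M>0$ and $t<\beta<\gamma_+$. The event $\{a>M\}$ contributes at most $e^{-tM}$ to the conditional expectation. By (5) and Markov's inequality,
$$\mathbb P(a\le M\mid s=x)=\mathbb P(c\ge x-M\mid s=x)\le\rho+o(1).$$
On $\{y\le M\}$, the conditional density of $a$ is proportional to $e^{\beta y}p_a(y)\cdot e^{\beta(x-y)}p_c(x-y)$. For large $x$ the second factor is nondecreasing in $y$, whereas $e^{-ty}$ is decreasing. Chebyshev's association inequality gives
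$$\mathbb E[e^{-ta}\mid s=x,\ a\le M]\le\frac{\mathbb E[e^{(\beta-t)a}1_{a\le M}]}{\mathbb E[e^{\beta a}1_{a\le M}]}.$$
Let $x\to\infty$ and then $M\to\infty$. By (2),
$$\limsup_{x\to+\infty}\frac{TV(x)}{V(x)}\le\rho\exp\big\{(1-\rho)[\psi(t)+\psi(\beta-t)-\psi(\beta)]\big\}.$$

Now let $\beta\uparrow\gamma_+$. If $\gamma_+<\infty$, the right side tends to $\rho e^{-(1-\rho)D_+}$. If $\gamma_+=\infty$ and $s$ is unbounded above, then $\psi'\to\infty$ and the right side tends to zero. With (4), this completes the proof. ∎

### B.3 Proof of Theorem 2

**1. Linearity.** Let $E$ be the span of $s_1,\dots,s_d$. By (1) with $\delta=0$, the space $E$ contains the range of $(T-\lambda_d)_+$ and lies in the kernel of $(\lambda_d-T)_+$. So $E$ is $T$-invariant and $T\ge\lambda_d$ on $E$. Since $\langle s_i,Ts_j\rangle=\mathrm{Cov}(c_i,c_j)$, we get
$$\mathbb E[c_i\mid\mathbf s]=Ts_i=\rho_is_i.$$
Conditioning on $s_i$ proves the claim.

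**2. Exponential tails.** Weakly null sequences of functions of $s_i$ show that the top of the essential spectrum of $T$ is at least $\omega_i$. Hence $\rho_d\ge\lambda_d\ge\omega_i$, and Theorem 1 gives the inequality. If $\gamma_i=0$, then $D_i=0$ and so $\rho_i=\rho_d$.

**3. Independence.** Let $\chi$ and $\chi_{\mathbf c}$ be the continuous logarithms of the characteristic functions of $\mathbf s$ and $\mathbf c$, vanishing at the origin. Both are $C^2$. Multiply $\mathbb E[c_j\mid\mathbf s]=\rho_js_j$ by $e^{\mathrm i\mathbf t\cdot\mathbf s}$ and take expectations. This gives $\partial_j\chi_{\mathbf c}=\rho_j\partial_j\chi$.

Symmetry of second derivatives then yields $(\rho_i-\rho_j)\partial_i\partial_j\chi=0$. So $\chi$ is a sum of functions of the separate groups. The same holds for $\chi_{\mathbf c}$ and for $\chi_{\mathbf a}=\chi-\chi_{\mathbf c}$. Thus the characteristic functions of $\mathbf a,\mathbf b,\mathbf c$ all factor over the groups. ∎

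### B.4 Proof of Theorem 3

Write $f^\perp$ for $f$ minus its projection onto the affine functions. Real trigonometric polynomials are dense in $L^2(P_s)$, so upper bounds on $\tau$ need only be checked on $f^\perp$ for such $f$.

For a Lévy factor with Gaussian variance $\sigma_0^2$, let $K=\sigma_0^2\delta_0+x^2\nu(dx)$. This is a probability measure, and Kolmogorov's formula reads
$$\chi(t):=\log\mathbb Ee^{\mathrm its}=\int\frac{e^{\mathrm itx}-1-\mathrm itx}{x^2}\,K(dx).$$
Put $\nabla_xf=(f(\cdot+x)-f)/x$ and $\nabla_0f=f'$. The next lemma is the Wiener–Itô expansion in the form we need.

**Lemma 2 (Chaos Expansion).** *For a real trigonometric polynomial $f$, let*
$$G(x)=\mathbb E\nabla_xf(s),\quad N=\mathrm{Var}_K(G),\quad W_j=\frac1{j!}\int\big(\mathbb E\nabla_{x_1}\cdots\nabla_{x_j}f(s)\big)^2dK^{\otimes j}.$$
*Then*
$$\|f^\perp\|^2=N+\sum_{j\ge2}W_j,\qquad\langle f^\perp,Tf^\perp\rangle=\rho N+\sum_{j\ge2}\rho^jW_j.$$

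*Proof.* Let $e_t(x)=(e^{\mathrm itx}-1)/x$, so that $\nabla_xe^{\mathrm it\cdot}=e_t(x)e^{\mathrm it\cdot}$. Kolmogorov's formula gives
$$\mathbb Ee^{\mathrm its-\mathrm it's'}=e^{\chi(t)+\chi(-t')}\exp\Big(\rho\int e_t\,\overline{e_{t'}}\,dK\Big).$$
Expand the last exponential and use bilinearity. This gives $\langle f,Tf\rangle=\sum_{j\ge0}\rho^jW_j$, and the same computation with $\rho=1$ gives $\|f\|^2$. Differentiating $e^\chi$ shows that $\mathbb E[sf(s)]=\int G\,dK$. Subtracting the constant and linear eigencomponents proves the lemma. ∎

#### Part 1

Lemma 2 gives $\tau\le\rho$, that is, $\Gamma\ge0$. If $\gamma=0$, Theorem 1 gives $\Gamma=0$.

Otherwise $s$ has finite cumulants $\kappa_3=\int x\,dK$ and $\kappa_4=\int x^2\,dK$. Let $v=\kappa_4-\kappa_3^2$ be the variance of $K$. For $f(x)=x^2$ we have $f^\perp=x^2-\kappa_3x-1$, and
$$\|f^\perp\|^2=2+v,\qquad\langle f^\perp,Tf^\perp\rangle=\mathrm{Var}(c^2)-\rho\kappa_3^2=2\rho^2+\rho v.$$
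Hence
$$\Gamma\le\frac2{2+v}.\tag{6}$$

So $\Gamma\le1$, and equality forces $K$ to be a point mass. A point mass at zero gives the Gaussian law, and one elsewhere gives an affine image of a Poisson law. Conversely, if $K$ is a point mass, then $N=0$ in Lemma 2 and $\tau\le\rho^2$.

#### Part 2

**Step 1: a Hardy inequality.** Let $\Phi$ be $C^1$ with $\Phi(0)=0$. Integration by parts gives
$$\gamma\int_0^r\Phi^2e^{-\gamma x}dx\le2\int_0^r\Phi\Phi'e^{-\gamma x}dx.$$
By Cauchy–Schwarz, $\int_0^r\Phi^2e^{-\gamma x}dx\le4\gamma^{-2}\int_0^r\Phi'^2e^{-\gamma x}dx$. The nonincreasing function $e^{\gamma x}\nu(x)$ is a mixture of indicators of intervals $(0,r)$ with $r\le\infty$. Arguing in the same way on the negative half-line, we obtain $\int\Phi^2d\nu\le4\gamma^{-2}\int\Phi'^2d\nu$.

For bounded continuous $\varphi$, define $A\varphi(x)=\frac1x\int_0^xz\varphi(z)\,dz$ and $A\varphi(0)=0$. Taking $\Phi(x)=\int_0^xz\varphi(z)\,dz$ yields
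$$\|A\varphi\|_{L^2(K)}\le\frac2\gamma\|\varphi\|_{L^2(K)}.\tag{7}$$

**Step 2: the lower bound on $\Gamma$.** Let $f$ be a real trigonometric polynomial. Put $F(x)=\mathbb Ef(s+x)-\mathbb Ef(s)=xG(x)$ and $Q(x,y)=\mathbb E\nabla_x\nabla_yf(s)$. Then
$$\Delta(x,y):=F(x+y)-F(x)-F(y)=xy\,Q(x,y).$$
Direct integration gives
$$\int_0^x\Delta(z,y)\,dz=\int_0^{x+y}F-\int_0^xF-\int_0^yF-xF(y).$$
Subtract the same identity with $x$ and $y$ exchanged, and divide by $xy$. With $A_1,A_2$ denoting $A$ applied in the first and second variable,
$$G(x)-G(y)=A_1Q(x,y)-A_2Q(x,y).$$
This extends to $xy=0$ by continuity.

Take squared norms in $L^2(K\otimes K)$ and apply (7). Since $\|Q\|^2=2W_2$, we get $2N\le32\gamma^{-2}W_2$, that is, $N\le16\gamma^{-2}W_2$. By Lemma 2,
$$\rho\|f^\perp\|^2-\langle f^\perp,Tf^\perp\rangle\ \ge\ \rho(1-\rho)\sum_{j\ge2}W_j\ \ge\ \rho(1-\rho)\frac{\|f^\perp\|^2}{1+16\gamma^{-2}}.$$

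**Step 3: the upper bound on $\Gamma$.** By reflection, assume $\gamma=\gamma_+$, and put $\theta=\frac92\gamma^2$. If $D_+\le\theta$, Theorem 1 gives $\rho-\tau\le\rho-\omega\le\rho(1-\rho)\theta$, and we are done.

Otherwise, by continuity, there is $t\in(0,\gamma/2)$ with $\psi(2t)-2\psi(t)=\theta$. We bound
$$\psi'(t)=\int\frac{e^{tx}-1}{x}\,K(dx).$$
The integrand is positive and increasing, and is at most $t$ for $x\le0$. On $(0,\infty)$, the density of $K$ is a nonincreasing multiple of the probability density $\frac12\gamma^3x^2e^{-\gamma x}$. So the average of the integrand over this part of $K$ is at most
$$\tfrac12\gamma^3\big[(\gamma-t)^{-2}-\gamma^{-2}\big]\le\tfrac32\gamma.$$
Hence $\psi'(t)^2\le\theta/2$.

Take $f(x)=e^{tx-\psi(t)}$. By (2),
$$\|f^\perp\|^2=e^\theta-1-\psi'(t)^2\ge\tfrac12(e^\theta-1),\qquad\langle f^\perp,Tf^\perp\rangle=e^{\rho\theta}-1-\rho\psi'(t)^2.$$
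Using $\rho-\rho^j\le j\rho(1-\rho)$,
$$\rho\|f^\perp\|^2-\langle f^\perp,Tf^\perp\rangle=\sum_{j\ge2}(\rho-\rho^j)\frac{\theta^j}{j!}\le\rho(1-\rho)\,\theta\,(e^\theta-1).$$
Therefore $\Gamma\le2\theta=9\gamma^2$. The bound $\Gamma\le1$ is Part 1.

#### Part 3

Let $s=X_1+\dots+X_n$ with centered summands of variance $\sigma^2=1/n$, and let $f$ be a centered real trigonometric polynomial. Put
$$F(x)=\mathbb Ef(x+X_3+\dots+X_n),\quad G(x)=\mathbb EF(x+X_2),\quad\Delta(x,y)=F(x+y)-G(x)-G(y).$$
Let $W_j$ now denote the squared norm of the order-$j$ part of the Hoeffding decomposition of $f^\perp(s)$. Then $W_1=n\|G^\perp\|^2$ and $W_2=\binom n2\|\Delta\|^2$, where norms and $G^\perp$ refer to the law of the summands. Conditioning on the $m$ shared summands gives
$$\langle f^\perp,Tf^\perp\rangle=\sum_{j\ge1}\binom mj\binom nj^{-1}W_j.$$
The coefficient equals $\rho$ for $j=1$. For $j\ge2$ it is at most $\frac{m(m-1)}{n(n-1)}=\rho-\rho(1-\rho)\frac n{n-1}$.

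Let $A$ now denote the centered antiderivative, so that $\|A\varphi\|^2\le C\sigma^2\|\varphi\|^2$ for bounded smooth $\varphi$. The antiderivative of $F$, evaluated at $x+y$, cancels in $A_1\Delta-A_2\Delta$. Hence
$$A_1\Delta-A_2\Delta=yG(x)-xG(y)+\alpha(x)+\beta(y)$$
for some square-integrable $\alpha,\beta$. The function $yG(x)-xG(y)$ is orthogonal to all functions of one variable, and its squared norm is $2\sigma^2\|G^\perp\|^2$.

Thus $2\sigma^2\|G^\perp\|^2\le4C\sigma^2\|\Delta\|^2$, which means $W_1\le\frac{4C}{n-1}W_2$. It follows that
$$\rho\|f^\perp\|^2-\langle f^\perp,Tf^\perp\rangle\ \ge\ \rho(1-\rho)\frac n{n-1}\sum_{j\ge2}W_j\ \ge\ \rho(1-\rho)\frac{n}{n-1+4C}\,\|f^\perp\|^2.\qquad∎$$
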